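# The Information Lost by Bayesian Invariant Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhu and Rohwer proposed that the Bayes estimate of a distribution under δ-divergence is a sufficient statistic, and checked this for Gaussians with conjugate priors. We bound the information lost by these estimates for an arbitrary prior on an arbitrary family of densities bounded above and below. No smoothness, identifiability or finite dimension is assumed.

The loss vanishes for all such models and priors if and only if δ = 0. For every δ, if the density can be estimated to accuracy σ from N observations, then the loss, averaged over sample sizes between 2N and 3N, is O(Nσ⁴ log N) nats. This is sharp up to the logarithm for every δ ≠ 0. A cubic bound holds at each individual sample size, and both bounds survive rounding of the estimate. The ordinary predictive density always retains a fixed fraction of the information in the sample. If the bounds on the densities are dropped, it can lose almost all of it.

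## 1 Introduction

The theory of estimation began with the demand that an estimate should retain the information in the sample [Fis22]. Fisher soon found that the maximum likelihood estimate need not do so, and calculated how much it loses [Fis25]. Through the work of Rao, Efron and Amari this calculation became one of the foundations of information geometry [Rao61, Efr75, Ama85]. In a regular curved exponential family, the fraction of Fisher information lost is of order $1/n$, with a coefficient given by the curvature.

Zhu and Rohwer [ZR95] approached the question by estimating the distribution itself. They showed that the Bayes estimate under δ-divergence is a renormalised power mean over the posterior; see also [CG99]. For $\delta=1$ this is the usual predictive density. They argued that nothing is given up in replacing the posterior by this single distribution, because it is sufficient once the sample size is known. They checked this for conjugate Gaussian models, and left open what can be said for families with no finite dimensional sufficient statistic. Neural networks, which motivated their work, are generally of that kind.

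The existing results need special structure.

- In an exponential family, the posterior mean of the natural parameter is sufficient [JWZW17].
- In regular parametric models, efficient estimators are asymptotically sufficient [LeC56].
- Posterior means are widely used as summaries elsewhere [FP12], but they can be uninformative when the parameter is not identifiable [HO22].
- Other work asks how many nats a freely designed, nearly sufficient summary must carry [HT18, BSS26].

When the prior is unspecified, a predictive mean does not determine the spread of the posterior [PZ26]. Here, as in [ZR95], the prior and the sample size are known.

In this paper we show that the loss is controlled by the generalisation error alone. To our knowledge, these are the first nontrivial bounds on the information lost by a Bayes estimate whose constants are independent of the prior, the dimension and the geometry of the model. The main result, Theorem 4.2, bounds the loss by $N\sigma^4\log N$ on average over sample sizes, where σ is the attainable accuracy. Theorem 4.4 matches it up to the logarithm. The critical rate for asymptotic sufficiency is therefore $N^{-1/4}$.

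The loss is defined in §2, where we also treat $\delta=0$. The main inequality is proved in §3. Its consequences, and examples showing their limits, are given in §4. Conclusions are drawn in §5.

## 2 General Theory

### 2.1 Bayes rules

Let $\Theta$ and $Y$ be standard Borel spaces, $\pi$ a prior on $\Theta$, and $\mu$ a probability measure on $Y$. Let $p=p_\theta(y)$ be a jointly measurable family of densities with respect to $\mu$. Except in Theorem 4.6, we assume

$$B^{-1}\le p_\theta(y)\le B. \tag{2.1}$$

The parameter θ is drawn from π, and the sample $x^n=[x_1,\dots,x_n]$ consists of independent draws from $p_\theta$. Their joint law is $P$.

**Notation.** An unmarked integral is over $y$ with respect to $\mu$, and an unmarked $E$ is under $P$. Denote by $\langle\cdot\rangle_k$ the posterior mean given $x^k$, and by $K$ the Kullback–Leibler divergence. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $B$ and δ unless stated otherwise.

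Fix a real δ. The δ-coordinate is $l(p):=p^\delta/\delta$, or $\log p$ when $\delta=0$. Put

$$f:=l(p),\quad m_k:=\langle f\rangle_k,\quad u_k:=f-m_k,\quad V_k:=\int\langle u_k^2\rangle_k,\quad e_k:=EV_k .$$

The sequence $e_k$ is the learning curve. Since $m_k$ is a martingale,

$$E\int(m_k-m_j)^2=e_j-e_k,\qquad j\le k. \tag{2.2}$$

Write $\log p=\Lambda(f)$. The function Λ is smooth on the compact interval $l([B^{-1},B])$, and $\Lambda'(l(p))=p^{-\delta}$.

**Definition 2.1 (δ-estimate [ZR95])** The δ-estimate is the density

$$\tau_\delta(x^n):=l^{-1}(m_n)/\gamma,\qquad \gamma:=\int l^{-1}(m_n).$$

### 2.2 Loss of information

By a statistic we mean a measurable symmetric function of the sample with values in a standard Borel space.

**Definition 2.2 (Loss of information)** Let $I_n:=I(\theta;x^n)$ be the mutual information between parameter and sample. The loss of a statistic $S$ is

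$$L_n(S):=I_n-I(\theta;S).$$

This is the mean divergence between the posterior given the sample and the posterior given $S$. It vanishes exactly when $S$ determines the posterior almost surely.

An exact real number can encode a whole sample in its remote digits. To show that our results do not depend on this, we allow the estimate to be rounded.

**Definition 2.3 (Precision)** A statistic $S$ *resolves $\tau_\delta$ to precision* $\eta\in[0,1]$ if any two samples with the same value of $S$ have δ-estimates differing by at most η almost everywhere.

The estimate itself, as an element of $L^2(\mu)$, has $\eta=0$. Rounding its values down to multiples of η gives precision η. From now on $S$ resolves $\tau_\delta$ to precision η.

We shall need to evaluate estimates at sample points. The map $y\mapsto f_\cdot(y)$ takes values in the separable space $L^2(\pi)$. After deleting a fixed null set from $Y$, all its values lie in the support of the image of $\mu$. Each posterior has a bounded density with respect to π, so $\tau_\delta(x^n)(y)$ is a continuous function of $f_\cdot(y)$. The inequality in Definition 2.3 therefore holds for every $y$.

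### 2.3 The decoupled distribution

Let $\pi_x$ and $\pi_S$ be the densities, with respect to π, of the posteriors given $x^n$ and given $S$. Both lie between $B^{-2n}$ and $B^{2n}$. Let $Q$ be the law obtained by drawing $x^n$ from its marginal and then drawing θ from $\pi_S$. Under both $P$ and $Q$ the sample is exchangeable given θ.

**Notation.** Denote

$$\Delta G:=E_QG-E_PG,\qquad E_+:=E_P+E_Q,\qquad L:=L_n(S)=K(P,Q),\qquad L':=K(Q,P).$$

We shall repeatedly use the fact that **Δ annihilates every function of $x^n$ and every function of $(\theta,S)$.**

Someone who knows only $S$ can draw an artificial sample from the conditional law of $x^n$ given $S$. Its joint law with the true θ is $Q$. By Pinsker's inequality, in every decision problem with loss in $[0,1]$, using $S$ in place of the sample raises the Bayes risk by at most $\sqrt{L/2}$.

**Lemma 2.1** $L+L'=-n\,\Delta\,\Lambda(f(x_n))$.

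*Proof:* The left side is $\Delta(\log\pi_S-\log\pi_x)$. The first logarithm is a function of $(\theta,S)$. The second is $\sum_i\log p(x_i)$ plus a function of the sample. Now use exchangeability. □

A similar identity for symmetrised divergence is used for Gibbs learning in [ABT+21].

**Notation.** Denote

$$\bar m:=E[m_n\mid S],\qquad \varepsilon:=\bar m-m_n,\qquad \xi:=V_n+E[V_n\mid S]+\eta .$$

The conditional mean of $f$ given the sample is $m_n$ under $P$ and $\bar m$ under $Q$. Hence, for bounded functions $\alpha,\beta$ of $(x^n,y)$,

$$\Delta(\alpha+\beta f)(x_i)=E(\beta\varepsilon)(x_i),\qquad \Delta\int(\alpha+\beta f)=E\int\beta\varepsilon. \tag{2.3}$$

For $S=\tau_1$ we have $\varepsilon=0$, so that Δ also annihilates everything affine in $f$. The next lemma handles renormalisation and rounding in the general case.

**Lemma 2.2** *Write $\tau=\tau_\delta(x^n)$. There is a function $g$ of the sample, with $|g|\le CV_n$, such that uniformly in $y$,*

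$$\varepsilon=(E[g\mid S]-g)\,\tau^\delta+O(\eta). \tag{2.4}$$

*Consequently $|\varepsilon|\le C\xi$, and for $t<n$,*

$$\big|E(\Lambda'(m_t)\varepsilon)(x_n)\big|\le C\,E\big[\xi^2+\xi\,|m_n-m_t|(x_n)\big]+C\eta. \tag{2.5}$$

*Proof:* Expanding $1=\int\langle l^{-1}(f)\rangle_n$ about $m_n$ gives $\gamma=1+O(V_n)$. Also

$$m_n=l(\gamma\tau)=l(\tau)+g\tau^\delta,$$

where $g=(\gamma^\delta-1)/\delta$, or $g=\log\gamma$ if $\delta=0$. Conditionally on $S$, the density τ varies by at most η and lies between $B^{-2}$ and $B^2$. Averaging gives (2.4).

Next, $\tau^\delta\Lambda'(m_n)=\gamma^{-\delta}$, so

$$\tau^\delta\Lambda'(m_t)=1+O(V_n+|m_n-m_t|).$$

The constant term contributes nothing to (2.5), because $E[g\mid S]-g$ has mean zero. □

**Theorem 2.3 (The case δ = 0)** *For $\delta=0$ we have $L_n(S)\le Cn\eta$. In particular, $\tau_0$ determines the posterior for every prior.*

*Proof:* Here $\Lambda(f)=f$ and $\tau^\delta=1$. Lemma 2.1, (2.3) and (2.4) give $L+L'=-nE\varepsilon(x_n)=O(n\eta)$. □

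This is an infinite dimensional form of the exponential family fact noted in [JWZW17]. The real difficulty is $\delta\ne0$, where Λ is curved.

## 3 Expansion About Successive Estimates

### 3.1 Two inequalities

Let $q_t$ be the conditional density of $x_{t+1}$ given $(\theta,x^t)$ under $Q$. For a bounded function $G$ of $(\theta,x^t,y)$, denote

$$a_t:=E_QK(q_t,p),\qquad \Gamma_tG:=E_Q\int G\,(q_t-p).$$

The following lemma combines the chain rule with the variational formula for divergence, in a manner familiar from [Mar86, XR17].

**Lemma 3.1** *The sequence $a_0,\dots,a_{n-1}$ is nondecreasing and has sum $L'$. For $t<n$,*

$$\Delta G(x_n)=\Gamma_tG+\Delta\int Gp. \tag{3.1}$$

*If $\lambda>0$ and $\lambda|G|\le b$, then*

$$|\Gamma_tG|\le \frac{a_t}{\lambda}+Be^b\lambda\,E_Q\int G^2. \tag{3.2}$$

*Proof:* The parameter has the same law under $P$ and $Q$, so the chain rule gives $\sum a_t=L'$. By exchangeability, $q_t=E_Q[q_{t+1}\mid\theta,x^t]$. Convexity then gives $a_t\le a_{t+1}$.

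Exchanging $x_n$ with $x_{t+1}$ gives (3.1). For (3.2), the variational formula gives

$$\lambda\int Gq_t\le K(q_t,p)+\log\int e^{\lambda G}p\le K(q_t,p)+\lambda\int Gp+e^b\lambda^2\int G^2p .$$

Take expectations, and repeat with $-G$. □

**Lemma 3.2** *Put $U:=(f-\bar m)^2+\xi$. Let $A=\alpha+\beta f$, where $\alpha,\beta,H$ are bounded functions of $(x^n,y)$ with $|\alpha|+|\beta|\le H$. Then*

$$\Big|\Delta\int Ap\Big|\le C\,E_+\int HU .$$

*Proof:* As a function of $f$, the product $Ap=(\alpha+\beta f)e^{\Lambda(f)}$ has first and second derivatives bounded by $CH$. Expand it about $\bar m$. The remainder is at most $CH(f-\bar m)^2$. By (2.3) and Lemma 2.2, the affine part contributes at most $CE\int H\xi$. □

### 3.2 Moving the centre of expansion

By Lemma 2.1, the loss comes essentially from the remainder in a linear expansion of Λ. There are two natural centres for this expansion. The centre $\bar m$ is a function of $S$, which makes the last term of (3.1) vanish. But Lemma 3.1 requires a centre such as $m_t$, which leaves many observations unused.

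Passing from one centre to the other in a single step leaves a cubic error. We shall instead pass through a sequence of intermediate estimates. Each step changes the remainder by a function affine in $f$, and that change can be controlled using the observations still unused.

**Notation.** Let $n\ge2$. Let $h_0$ be the largest power of two not exceeding $n/2$, and choose an integer $0\le J\le\log_2h_0$. Denote

$$h_j:=2^{-j}h_0,\qquad t_j:=n-h_j,\qquad w_j:=m_{t_j}\quad(0\le j\le J),\qquad w_{J+1}:=\bar m,$$

$$W_j:=w_j-w_{j-1},\qquad U_j:=U+(f-w_j)^2+W_j^2 .$$

**Theorem 3.3** *We have $L\le Cn(T_1+T_2+T_3+T_4+\eta)$, where*

$$T_1:=E_Q\int(f-w_0)^4,\qquad T_2:=\sum_{j=1}^J\frac n{h_j}\Big(E_+\int W_j^2U_j+E\,\xi W_j(x_n)^2\Big),$$

$$T_3:=E_+\int|\bar m-w_J|\,U,\qquad T_4:=E\big[\xi^2+\xi\,|m_n-w_J|(x_n)\big].$$

*Proof:* Define

$$R(f,w):=\Lambda(w)+\Lambda'(w)(f-w)-\Lambda(f),\qquad R_j:=R(f,w_j).$$

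Then $|R(f,w)|\le C(f-w)^2$. For $1\le j\le J+1$ there is the exact identity

$$A_j:=R_{j-1}-R_j=R(w_j,w_{j-1})+\beta_j(f-w_j),\qquad \beta_j:=\Lambda'(w_{j-1})-\Lambda'(w_j).$$

Thus $A_j$ is affine in $f$, its coefficients are $O(|W_j|)$, and $A_j^2\le CW_j^2U_j$.

The integral $\int R_{J+1}p$ is a function of $(\theta,S)$. Lemma 2.1, (2.3) and (3.1) therefore give

$$\frac{L+L'}n=\Gamma_{t_0}R_0+\sum_{j=1}^{J+1}\Delta\int A_jp-E(\Lambda'(w_0)\varepsilon)(x_n). \tag{3.3}$$

For $j\le J$, split $A_j=A_j'+A_j''$ and $\beta_j=\beta_j'+\beta_j''$. Here one prime means multiplication by the indicator of $|W_j(y)|\le h_j/n$, and two primes mean multiplication by the indicator of the complement. The function $A_j'$ is affine in $f$ and depends on the sample only through $x^{t_j}$. By (2.3) and (3.1),

$$\Delta\int A_j'p=E(\beta_j'\varepsilon)(x_n)-\Gamma_{t_j}A_j' .$$

Substitute this in (3.3), and use $\sum_{j\le J}\beta_j=\Lambda'(w_0)-\Lambda'(w_J)$. We obtain

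$$\begin{aligned}
\frac{L+L'}n={}&\Gamma_{t_0}R_0-\sum_{j=1}^J\Gamma_{t_j}A_j'\\
&+\sum_{j=1}^J\Big(\Delta\int A_j''p-E(\beta_j''\varepsilon)(x_n)\Big)\\
&+\Delta\int A_{J+1}p-E(\Lambda'(w_J)\varepsilon)(x_n).
\end{aligned}\tag{3.4}$$

In the first line, apply (3.2) with $\lambda_j=2n/h_j$. We have $\lambda_0\le8$ and $\lambda_j|A_j'|\le C$, so this line is at most

$$\frac1{2n}\sum_{j=0}^Jh_ja_{t_j}+C(T_1+T_2).$$

With $t_{J+1}:=n$ we have $h_j\le2(t_{j+1}-t_j)$. Since $a_t$ is nondecreasing, $\sum_jh_ja_{t_j}\le2L'$.

Where $|W_j|>h_j/n$, we have $|W_j|\le(n/h_j)W_j^2$. Lemma 3.2 and $|\varepsilon|\le C\xi$ therefore bound the second line by $CT_2$.

Lemma 3.2 and (2.5) bound the third line by $C(T_3+T_4+\eta)$. The finite term $L'/n$ now cancels from both sides. □

## 4 Information Lost by Optimal Estimators

### 4.1 When nothing is known about the model

**Theorem 4.1 (Cubic bound)** *For every prior and every $n\ge2$,*

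$$L_n(S)\le Cn\Big(E\int|u_{\lfloor n/2\rfloor}|^3+\eta\Big).$$

*Proof:* Denote the bracket by $\rho^3$, so that $\rho\le C$. Take $J=0$, which makes $T_2=0$. Norms are with respect to $P\otimes\mu$.

Jensen's inequality gives $\|u_k\|_3\le2\rho$ for $k\ge\lfloor n/2\rfloor$, and hence $\|\xi\|_{3/2}\le C\rho^2$. As ξ is bounded, $E\xi^2$ and $E\xi^3$ are at most $C\rho^3$. In particular $\|\varepsilon\|_3\le C\rho$.

It follows that $f-\bar m$ and $\bar m-w_0$ have $L^3$ norms at most $C\rho$. For each $y$, the first is a function of $(\theta,S)$ and the second is a function of the sample. The same bounds therefore hold under $Q$.

Finally, $(m_n-w_0)(x_n)=\langle u_{t_0}(x_n)\rangle_n$ has $L^3$ norm at most $B^{1/3}\|u_{t_0}\|_3$. Hölder's inequality and boundedness give $T_1+T_3+T_4\le C\rho^3$. □

### 4.2 When the density can be estimated

**Definition 4.1 (Accuracy)** The model and prior *have accuracy σ at sample size $N$* if some estimator $\hat p=\hat p(x^N)$ satisfies

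$$\Pr\big(|\hat p(y)-p(y)|>\sigma\big)\le N^{-3},$$

where $y\sim\mu$ is independent of $(\theta,x^N)$.

The estimator need not be Bayesian. A frequentist bound for the model supplies this condition for all priors at once.

**Theorem 4.2 (Quartic bound)** *Let $N\ge2$ and $N^{-1/2}\le\sigma\le1$, and assume accuracy σ at sample size $N$. For each $2N\le n<3N$, let $L_n$ be the loss of a statistic resolving $\tau_\delta(x^n)$ to precision η. Then*

$$\frac1N\sum_{n=2N}^{3N-1}L_n\le C\sigma^2\big(1+\min\{I_N,N\sigma^2\}\big)\log N+CN\eta. \tag{4.1}$$

*In particular, the average loss is at most $CN(\sigma^4\log N+\eta)$. At each individual $n$ in this range,*

$$L_n\le C\big(\sigma I_n+N^{-2}+N\eta\big), \tag{4.2}$$

$$L_n\le C\min\{N\sigma^3,\;N^2\sigma^6\log N\}+CN\eta. \tag{4.3}$$

*If $e_k-e_{k+1}\le\kappa e_N/N$ for $N\le k<3N$, then the right side of (4.1) bounds each $L_n$, with $C$ depending also on κ.*

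*Proof:* Put $\zeta:=N^{-3}$. Call a quantity $0\le Z\le C$ *small* under a given law if the expectation of $\int(Z-C\sigma^2)_+$ is at most $C\zeta$. Smallness is preserved by sums of boundedly many terms. By Jensen's inequality it is also preserved by conditional expectation and by integration over $y$. If $Z$ is small and $0\le H\le C$, then under the same law

$$E\int ZH\le C\sigma^2E\int H+C\zeta. \tag{4.4}$$

*Step 1: the cubic consequences.* Truncate $\hat p$ to $[B^{-1},B]$ and put $\hat f=l(\hat p)$. Then $(f-\hat f)^2$ is small under $P$. For $k\ge N$ we have

$$u_k=(f-\hat f)-\langle f-\hat f\rangle_k,$$

so $u_k^2$ and $V_k$ are small under $P$. In particular,

$$e_N\le C\sigma^2,\qquad E\int|u_k|^3\le C\sigma e_k+C\zeta .$$

The chain rule and the inequality $K(p,q)\ge\int(\sqrt p-\sqrt q)^2$ give

$$I_n=\sum_{k<n}EK(p,\langle p\rangle_k)\ge c\sum_{k<n}E\int\big(f-l(\langle p\rangle_k)\big)^2\ge c\sum_{k<n}e_k .$$

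Since $e_k$ is nonincreasing, $ne_{\lfloor n/2\rfloor}\le CI_n$ and

$$Ne_N\le C\min\{I_N,N\sigma^2\}. \tag{4.5}$$

Theorem 4.1 now gives (4.2) and the first bound in (4.3). If $\eta>\sigma^2$, the latter gives $L_n\le CN\eta$, and all the assertions follow. We may therefore assume $\eta\le\sigma^2$.

*Step 2: a bound in terms of the learning curve.* Take $J=\log_2h_0$, so that $w_J=m_{n-1}$. The quantities ξ, $(f-\bar m)^2$ and $(w_j-\bar m)^2$ are small under $P$. Each depends only on the sample or only on $(\theta,S)$, so each is small under $Q$ as well. Hence $U$, $U_j$ and $(f-w_0)^2$ are small under both laws, uniformly in $j$.

We have $E\xi=2e_n+\eta$. Since $f^2$ does not depend on the sample, (2.3) gives

$$E_Q\int(f-w_0)^2=e_{t_0}-2E\int w_0\varepsilon\le C(e_N+\eta).$$

For $j\le J$ the function $W_j$ depends only on $x^{n-1}$, so $EW_j(x_n)^2\le BE\int W_j^2$.

Bayes' formula gives

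$$m_{k+1}(y)-m_k(y)=\frac{\operatorname{Cov}\big(f(y),p(z)\mid x^k\big)}{\langle p(z)\rangle_k}\bigg|_{z=x_{k+1}}. \tag{4.6}$$

As $p$ is a Lipschitz function of $f$, it follows that $E|m_n-m_{n-1}|(x_n)\le Ce_{n-1}$.

Combining these facts with (4.4), (2.2) and $\sum_jh_j^{-1}\le2$, we find

$$\begin{aligned}
T_1+T_4&\le C\sigma^2(e_N+\eta)+C\zeta,\\
T_2&\le C\sigma^2n\sum_{j=1}^J\frac{e_{n-2h_j}-e_{n-h_j}}{h_j}+Cn\zeta,\\
T_3&\le C\sigma^2\big(e_N+\eta+\sqrt{e_{n-1}-e_n}\big)+C\zeta .
\end{aligned}$$

Since $n^2\zeta\le C\sigma^2$, Theorem 3.3 yields

$$L_n\le C\sigma^2\Big(1+Ne_N+N^2\sum_h\frac{e_{n-2h}-e_{n-h}}h+N\sqrt{e_{n-1}-e_n}\Big)+CN\eta, \tag{4.7}$$

where $h$ runs over the powers of two with $1\le h\le n/4$. All the indices in (4.7) are at least $N$.

*Step 3: averaging.* Fix $h$. Each decrement $e_k-e_{k+1}$ occurs in $e_{n-2h}-e_{n-h}$ for at most $h$ values of $n$. The sum over $n$ of $(e_{n-2h}-e_{n-h})/h$ is therefore at most $e_N$. There are $O(\log N)$ values of $h$.

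By Cauchy–Schwarz, the average of $N\sqrt{e_{n-1}-e_n}$ is at most $\sqrt{Ne_N}\le1+Ne_N$. With (4.5), this proves (4.1). The assertion involving κ follows by direct substitution in (4.7).

Finally, (4.6) and Cauchy–Schwarz give $e_k-e_{k+1}\le CEV_k^2\le C\sigma^4$ for $k\ge N$. Substituting this in (4.7), and using $N\sigma^2\ge1$, gives the second bound in (4.3). □

Averaging over the amount of data, in order to avoid sudden changes in a posterior, is a known device; see [Mon08].

**Corollary 4.3** *Let $Y$ be the product of $[0,1]^d$ and a finite set of labels, with μ uniform. Suppose the densities satisfy (2.1) and lie in a fixed Hölder ball of smoothness $s>0$. Put $\sigma_n=(\log n/n)^{s/(2s+d)}$. Uniformly over all priors, with constants depending on δ and the class,*

$$L_n(\tau_\delta)\le C(\sigma_nI_n+n^{-2})$$

*for all large $n$. If $s>d/2$, the loss averaged over $2N\le n<3N$ tends to zero. If $s>d$, then $L_n(\tau_\delta)\to0$ without averaging.*

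*Proof:* For each label, project the empirical measure on piecewise polynomials of degree $\lfloor s\rfloor$, on cubes of side $b$. The pointwise bias is $O(b^s)$. By Bernstein's inequality, the pointwise random error is $O(\sqrt{\log N/(Nb^d)})$ with probability at least $1-N^{-3}$, provided $Nb^d\ge\log N$. Taking $b\asymp(\log N/N)^{1/(2s+d)}$ gives accuracy $C\sigma_N$. Apply Theorem 4.2. □

We note three consequences.

- However rough the Hölder class, the *fraction* of information lost tends to zero for every nondegenerate prior.
- For $d=1$, the condition $s>1/2$ is the one under which density estimation is asymptotically equivalent to Gaussian white noise [Nus96]. Our proof uses no Gaussian approximation, and its conclusion concerns the Bayes estimate itself, under any prior.
- Consider a fixed classification network with infinitely differentiable activations, softmax outputs, weights in a compact set, and a smooth positive input density on the cube. Its densities lie in a Hölder ball of every order. By (4.3), $L_n(\tau_\delta)=O(n^{-1+\kappa})$ for every $\kappa>0$, with a constant depending on κ and the network but not on the prior. The prior may be concentrated at singularities of the Fisher information, and the training inputs need not be retained.

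### 4.3 Sharpness

**Theorem 4.4** *Let $\delta\ne0$. There are constants $r_0,c,C>0$, depending only on δ, with the following property. Whenever $N^{-1/2}\le r\le r_0$, there is a model and prior with $|p-1|\le Cr\le1/2$ such that*

$$L_n(\tau_\delta)\ge cnr^4\qquad\text{for every }2N\le n<3N.$$

This model has accuracy $Cr$, by the estimator $\hat p=1$. Hence the bound $N\sigma^4\log N$ is sharp up to the logarithm, and Theorem 2.3 holds for no other δ.

*Proof:* Let $Y$ consist of $M:=\lceil3Nr^2\rceil$ circles, with μ uniform. Let $\theta=(\phi_1,\dots,\phi_M)$ consist of independent uniform angles. At angle $y$ on circle $b$, put

$$p_\theta(b,y):=Z^{-1}\big|1+re^{i(y-\phi_b)}\big|^{2/\delta}.$$

The normalising constant $Z$ does not depend on θ. It equals $1+O(r^2)$, since $\log|1+re^{iy}|$ has mean zero.

Now $p^\delta$ is proportional to $1+r^2+2r\cos(y-\phi_b)$. So $\tau_\delta$ is determined by the numbers $z_b:=\langle e^{i\phi_b}\rangle_n$. Revealing these numbers, together with the circle on which each observation lies, can only reduce the loss. Given that allocation of observations, the circles are independent. Therefore

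$$L_n(\tau_\delta)\ge M\,E\,\ell(k),\qquad k\sim\text{Binomial}(n,1/M), \tag{4.8}$$

where $\ell(k)$ is the information lost by $z=\langle e^{i\phi}\rangle_k$ for $k$ observations $y_1,\dots,y_k$ on one circle.

The one-circle model is invariant under rotations and reflections. Hence the posterior $\bar\psi$ given $z$ is symmetric about the axis $\alpha=\arg z$, and about every axis if $z=0$. The full posterior is $\psi\propto e^H$, where

$$H(\phi)=\frac2\delta\operatorname{Re}\sum_{\nu\ge1}\frac{(-1)^{\nu+1}}\nu r^\nu F_\nu e^{-i\nu\phi},\qquad F_\nu:=\sum_{j=1}^ke^{i\nu y_j}.$$

We show that ψ is often far from every symmetric density. Denote reflection about α by a superscript. The triangle inequality gives

$$K(\psi,\bar\psi)\ge\big\|\sqrt\psi-\sqrt{\bar\psi}\big\|_2^2\ge\tfrac14\big\|\sqrt\psi-\sqrt{\psi^\alpha}\big\|_2^2 .$$

Suppose $1/4\le kr^2\le2$, and consider the event

$$|F_1/\sqrt k-1|<1/10,\qquad |F_2/\sqrt k-i|<1/10. \tag{4.9}$$

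On this event $\|H\|_\infty\le C$, since $\sum_{\nu\ge3}r^\nu k\le4r$. Parseval's identity then gives

$$K(\psi,\bar\psi)\ge c\|H-H^\alpha\|_2^2\ge cr^4\Big[(\operatorname{Im}F_1e^{-i\alpha})^2+(\operatorname{Im}F_2e^{-2i\alpha})^2\Big].$$

Since $\sin^2\alpha+\cos^22\alpha\ge7/16$, the bracket is at least $k/4$ for every α.

For uniform observations, the central limit theorem shows that (4.9) has probability bounded below once $r_0$ is small. The actual marginal density of the observations is $Z^{-k}\int e^H\,d\phi/2\pi$, which is at least $c$ on (4.9). Hence $\ell(k)\ge ckr^4\ge cr^2/4$.

The mean of $k$ in (4.8) lies between $1/(2r^2)$ and $1/r^2$. By Chebyshev's inequality, $1/4\le kr^2\le2$ with probability at least $1/2$ when $r_0$ is small. Thus $L_n(\tau_\delta)\ge cMr^2\ge cnr^4$. □

### 4.4 The predictive density

For $\delta=1$, a fixed share of the information survives even when accurate estimation is impossible.

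**Theorem 4.5** *Under (2.1), for every prior and every $n$,*

$$I\big(\theta;\tau_1(x^n)\big)\ge\frac{I_n}{4B^2}.$$

*Proof:* Take $S=\tau_1$, so that $f=p$ and $\varepsilon=0$. Under $Q$, the parameter and the sample are independent given $S$. Hence

$$I(\theta;S)=I_Q(\theta;x^n)=\sum_{k<n}I_Q(\theta;x_{k+1}\mid x^k).$$

Put $G=u_k(x_{k+1})$, so that $|G|\le B$. By (2.3), $E_QG=E\int u_kp=e_k$.

Now keep the $Q$-law of $(\theta,x^k)$, but draw $x_{k+1}$ from its conditional density $m_k$, independently of θ. By (2.3), under this law $G$ has mean $E_Q\int u_km_k=0$ and second moment at most $BE_Q\int u_k^2=Be_k$. The variational formula with $\lambda=1/(2B)$ gives

$$I_Q(\theta;x_{k+1}\mid x^k)\ge\lambda e_k-\lambda^2Be_k=\frac{e_k}{4B}.$$

On the other hand, $I_P(\theta;x_{k+1}\mid x^k)\le E\int u_k^2/m_k\le Be_k$. Sum over $k$. □

Some restriction such as (2.1) is necessary.

**Theorem 4.6** *For every $\kappa>0$ there is a model and prior, with Θ and $Y$ finite, such that*

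$$I_2\ge1/8,\qquad I\big(\theta;\tau_1(x^2)\big)\le\kappa .$$

*Proof:* Let $M$ be a large even integer and $k=\lfloor M^{3/4}\rfloor$. An observation is a pair $y=(a,F)$, where $F\subset\{1,\dots,M\}$ has $k$ elements and $a$ is an element outside $F$. Let μ be uniform. For θ in the probability simplex of $\mathbb R^M$, put

$$v_y:=\tfrac12\mathbf 1_{\{a\}}+\tfrac1{2k}\mathbf 1_F,\qquad p_\theta(y):=M\,\theta\cdot v_y .$$

With prior probability $w$, let θ be a uniformly chosen vertex. Otherwise let $\theta=(\mathbf 1+s)/M$, where $s$ is uniform among sign vectors with sum zero. The estimate $\tau_1$ is determined by the posterior mean of θ.

Consider two observations $(a,F)$ and $(a',F')$, with vectors $v,v'$. The odd moments of $s$ vanish, and $Es_is_j=(M\mathbf 1_{i=j}-1)/(M-1)$. Consequently the posterior mean of $\theta_j$ is proportional, as $j$ varies, to

$$(1-w)\Big(1+\frac{M\,v\cdot v'-3}{M-1}\Big)+\alpha(v_j+v_j')+\beta v_jv_j', \tag{4.10}$$

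where $\alpha=(1-w)M/(M-1)$ and $\beta=wM^2$. Choose $w$ so that $\beta=(2k^2-4k)\alpha$. Then $w=O(M^{-1/2})$.

Let Ω be the event that $a\ne a'$, $a\notin F'$ and $a'\notin F$. Put

$$G:=(F\cap F')\cup\{a,a'\}.$$

On Ω, the last two terms of (4.10) sum to $\alpha/2$ for $j\in G$, to $\alpha/(2k)$ for $j\in F\triangle F'$, and to zero elsewhere. Also $v\cdot v'=(|G|-2)/(4k^2)$. Hence $\tau_1$ is a function of the variable $T$ which equals $(F\triangle F',G)$ on Ω and the whole sample off Ω. The informative points $a,a'$ have been hidden in the large set $G$.

We bound $I(\theta;T)$ by the mean divergence of the law of $T$ given θ from its law under $\mu^2$. The vertices contribute at most $2w\log M\to0$. For a sign vector $s$, the likelihood ratio of $T$ is

$$\rho_s=E_{\mu^2}\big[(1+s\cdot v)(1+s\cdot v')\mid T\big]\le4 .$$

Under $\mu^2$, the probability of Ω tends to one and $|G|\to\infty$ in probability. Each of $F,F',G$ is a uniform subset given its size, so the averages of $s$ over these sets tend to zero in probability. On Ω, conditionally on $T$, the pair $(a,a')$ is uniform among ordered pairs of distinct elements of $G$. It follows that, in $L^1(\mu^2)$,

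$$\rho_s=E_{\mu^2}\big[(1+s_a/2)(1+s_{a'}/2)\mid T\big]+o(1)=1+o(1).$$

Thus $E_{\mu^2}\rho_s\log\rho_s\to0$, uniformly in $s$ by symmetry. This proves $I(\theta;\tau_1(x^2))\to0$.

Finally, the marginal law of one observation is μ. Keeping only the contribution of the sign vectors,

$$\liminf_{M\to\infty}I_2\ge\liminf_{M\to\infty}I_1\ge\tfrac34\log\tfrac32+\tfrac14\log\tfrac12>\tfrac18 .\qquad\square$$

In this example the predictive density from one observation determines that observation. A second observation makes it almost independent of the parameter.

## 5 Conclusions and discussions

The proposal of [ZR95], that a single optimal estimate can stand in for the posterior, is exactly right for $\delta=0$ and false in general for every other δ. It is nevertheless approximately right for all δ, in all bounded models that can be learned. The fraction of information lost vanishes with the estimation error. The absolute loss, averaged over sample sizes, vanishes when that error is $o((N\log N)^{-1/4})$, and the exponent cannot be improved.

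The classical theory expresses the loss through the curvature of a finite dimensional model. Here the only curvature used is that of the scalar function Λ. This is why the results apply equally to singular models, nonparametric models and irregular priors.

The guarantees are averages under the prior. They concern the information present in the estimate, and do not give an efficient method of recovering the posterior from it.

Three questions remain. We do not know whether the logarithm in (4.1) is necessary. We do not know whether the quartic bound holds at the exceptional sample sizes where the learning curve falls abruptly; there we have proved only the weaker bounds (4.2) and (4.3). Finally, Theorem 4.6 shows that (2.1) cannot simply be omitted, but it may be possible to replace it by a tail condition covering regression with Gaussian noise.
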